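# Truncation and the Curse of Unrolling: Optimal Rates for Differentiating Through First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of a minimizer is often approximated by differentiating through a solver. Fast solvers can make this approximation worse before it improves, an effect called the curse of unrolling. Bounds on the optimal rate were known for quadratics under a commutativity assumption, and even these did not match. We determine the optimal rate for strongly convex problems with condition number $\kappa$ whose second derivatives are $R$-Lipschitz at the minimizer, with $R\ge\kappa^4$. The best fully unrolled first-order method needs $\Theta(\kappa^{3/4}\log R+\sqrt\kappa\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$. With truncated back-propagation, the optimal count is $\Theta(\sqrt\kappa\log(R/\epsilon))$. Discarding part of the derivative is therefore necessary for full acceleration on this class. We also obtain the exponent $1/2+o(1)$ without truncation when second derivatives are Lipschitz everywhere, and we close the quadratic gap without assuming commutativity.

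## 1 INTRODUCTION

Many learning algorithms need the derivative of the solution of an optimization problem:

$$
J^*=\frac{\mathrm d}{\mathrm d\lambda}w^*(\lambda),\qquad w^*(\lambda)=\operatorname*{arg\,min}_w g(w,\lambda).\tag{1}
$$

*Unrolling* runs $T$ steps of a solver and applies automatic differentiation to the result. Its asymptotic convergence is classical [1]. Non-asymptotic bounds are available for contractions such as gradient descent [2], and momentum improves the asymptotic rate [3].

Scieur et al. [4] asked how quickly the unrolled derivative can converge, and found that fast solvers pay with an initial increase in error. They treat quadratics whose Hessian commutes with its derivative. With $\xi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, they prove an upper bound of order $T^2\xi^T$ for Chebyshev's method and a lower bound of order $\xi^T$. The noncommuting and nonquadratic cases were left open.

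Mehmood et al. [5] recently gave a non-asymptotic explanation of the curse and showed that truncation mitigates it. Attia and Koren [6] showed that Nesterov's method can be exponentially sensitive to its initialization on nonquadratic functions. These results concern given iterations, so they leave open whether a better solver avoids the difficulty. We know of no lower bound for all first-order methods beyond the quadratic one.

In this paper, we prove matching bounds. We build on the observation of Shaban et al. [7] that a final stretch of iterations in a well-behaved region erases earlier derivative information exponentially fast. They used it to justify back-propagating through only the last $K$ steps of gradient descent. We use it to design optimal solvers, and we show that no method can erase information substantially faster. Balancing the error created by acceleration against the time needed to erase it gives the exponent $3/4$.

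### 1.1 Applications

**Hyperparameter optimization.** For an upper-level objective $f$, the hypergradient is $\nabla f(w^*)^\top J^*$. Taking $f$ linear turns our lower bounds into lower bounds for hypergradients, in either forward or reverse mode.

**Optimization layers.** When a solver is a layer of a network, truncation is usually regarded as giving up accuracy to save memory. Our results show that it can also reduce the number of forward iterations by a factor $\kappa^{1/4}$, even against the best fully differentiated solver.

## 2 UNROLLED DIFFERENTIATION

### 2.1 Setup

It suffices to treat directional derivatives, so $\lambda$ is scalar. All quantities are evaluated at $\lambda=0$, and a dot denotes $\mathrm d/\mathrm d\lambda$. Norms are Euclidean or operator norms. For smooth $g$, write

$$
H(w)=\nabla_w^2g,\qquad b(w)=-\partial_\lambda\nabla_wg,\qquad J^*=H(w^*)^{-1}b(w^*).
$$

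The class $\mathcal G(\kappa,R)$ contains the problems, in any finite dimension and with a starting point $w_0$ independent of $\lambda$, that satisfy the following for all $w$:

1. $I\preceq H(w)\preceq\kappa I$, $\ \|b(w)\|\le1$, and $\|w_0-w^*\|\le1$.
2. $\|H(w)-H(w^*)\|$ and $\|b(w)-b(w^*)\|$ are at most $R\|w-w^*\|$.

The unit constants can be arranged by rescaling $g$, $\lambda$ and $w$. They imply $\|J^*\|\le1$. Assumption 2 is Lipschitz continuity at the minimizer, familiar from the analysis of quasi-Newton methods.

### 2.2 Computing the Jacobian

A *first-order method* queries $w_0,\dots,w_{T-1}$ and outputs $w_T$, where

$$
w_i=w_0-\sum_{j<i}a_{ij}\nabla_wg(w_j,\lambda).\tag{2}
$$

The coefficients may depend on $\kappa,R,\epsilon$. They may also be arbitrary $C^1$ functions of the earlier function values and the inner products of earlier gradients. This covers momentum, arbitrary step schedules, extrapolation, finite-difference Hessian-vector products, and smoothly safeguarded conjugate gradient and quasi-Newton updates. All our upper bounds use fixed coefficients.

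*Full unrolling* returns $\dot w_T$. *$K$-step truncation* returns the derivative obtained by treating the oracle answers at steps $j<T-K$ as constants.

Let $T_{\rm full}$ be the least $T$ for which some fully unrolled method is within $\epsilon$ of $J^*$ on all of $\mathcal G(\kappa,R)$. Define $T_{\rm trunc}$ likewise, with $K$ also free.

**Table 1:** Iterations needed on $\mathcal G(\kappa,R)$ when $R\ge\kappa^4$.

| Solver | Differentiation | Iterations |
|---|---|---|
| Gradient descent (cf. [2]) | Full | $O(\kappa\log(R/\epsilon))$ |
| Best possible | Full | $\Theta(\kappa^{3/4}\log R+\sqrt\kappa\log(1/\epsilon))$ |
| Best possible | Truncated | $\Theta(\sqrt\kappa\log(R/\epsilon))$ |

## 3 TRUNCATED AND FULL UNROLLING

### 3.1 General properties

We begin with a family of solvers between gradient descent and Nesterov's method. Given a map $\Pi$ and $\beta\ge1$, put $\alpha=\beta^{-1/2}$ and $v_0=y_0$, and iterate

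$$
x_k=\frac{y_k+\alpha v_k}{1+\alpha},\qquad y_{k+1}=\Pi(x_k),\qquad v_{k+1}=y_k+\frac{y_{k+1}-y_k}{\alpha}.\tag{3}
$$

Equivalently, $x_k=y_k+\frac{1-\alpha}{1+\alpha}(y_k-y_{k-1})$ with $y_{-1}=y_0$.

**Lemma 1.** *Suppose that, for all $x,u$,*

$$
g(\Pi(x))-g(u)\le\tfrac{\beta-1}{2}\|x-u\|^2-\tfrac\beta2\|\Pi(x)-u\|^2.\tag{4}
$$

*Then $E_k=g(y_k)-g(w^*)+\frac12\|v_k-w^*\|^2$ satisfies $E_{k+1}\le(1-\alpha)E_k$ from any state $(y_k,v_k)$. If $\Pi$ consists of $m$ gradient steps of size $1/\kappa$, then (4) holds with*

$$
\beta=\big(1-(1-1/\kappa)^m\big)^{-1}\le1+\kappa/m.
$$

The proof in Appendix A uses the standard potential [8, Chapter 10]. Applying momentum only after several gradient steps is also a known device [9]. The case $m=1$, $\beta=\kappa$ is Nesterov's method.

Next we extend the exponential decay of [7, Proposition 1] to momentum. Measure the derivative error by

$$
N_k^2=(\dot y_k-J^*)^\top H(w^*)(\dot y_k-J^*)+\|\dot v_k-J^*\|^2.
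$$

**Proposition 1.** *Suppose the queries of Nesterov's method satisfy $R\|x_i-w^*\|\le\delta\le1/6$ for $k\le i<k+K$. Then, whatever the derivatives at time $k$,*

$$
N_{k+K}\le e^{-K/(4\sqrt\kappa)}N_k+12\delta.
$$

The proof is in Appendix B. Near the minimizer, a derivative error $e^s$ can thus be erased in $O(s\sqrt\kappa)$ steps.

Far from the minimizer, the Hessian may change at every query. The derivative is *multi-affine* in these Hessians, meaning affine in each one separately. The next lemma shows that fast convergence for constant curvature forces large derivatives for varying curvature. Write $\mathcal I=[3,\kappa-2]$.

**Lemma 2.** *Let $\kappa\ge100$ and $\Lambda\ge3$. Let $Q$ be multi-affine in at most $T$ variables, with $Q(0)=1$. Suppose $|Q|\le M$ when all variables lie in $\mathcal I$, and $|Q(z,\dots,z)|\le e^{-\Lambda}$ for $z\in\mathcal I$. Then every integer $d\ge\Lambda+\ln M$ with $100T/\kappa\le d\le20T$ satisfies*

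$$
\Lambda^2\le1100\,Td/\kappa.
$$

The proof is in Appendix C. It is in the spirit of inequalities for polynomials with bounded coefficients [10].

### 3.2 Convergence

Lemma 1 and Proposition 1 give the upper bounds.

**Theorem 1.** *Let $\kappa\ge2$, $R\ge1$ and $0<\epsilon\le1$.*

*(a) Nesterov's method attains Jacobian error $\epsilon$ with $T=O(\sqrt\kappa\log(\kappa R/\epsilon))$ and truncation depth $K=O(\sqrt\kappa\log(\kappa/\epsilon))$.*

*(b) Applying momentum once every $\lceil\sqrt\kappa\rceil$ gradient steps, and later switching to Nesterov's method, gives*

$$
T_{\rm full}=O\big(\kappa^{3/4}\log(\kappa R)+\sqrt\kappa\log(1/\epsilon)\big).
$$

Appendix D has the proof. Reaching the neighborhood in Proposition 1 takes $s\approx\sqrt{\kappa/m}\log R$ momentum updates, each of which can triple the derivative. The total cost is about $sm+s\sqrt\kappa$, which is smallest at $m\approx\sqrt\kappa$.

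Our main result is that no method does better.

**Theorem 2.** *For $\kappa\ge100$, $R\ge\kappa^4$ and $0<\epsilon\le1/12$,*

$$
T_{\rm full}=\Theta\big(\kappa^{3/4}\log R+\sqrt\kappa\log(1/\epsilon)\big),\qquad
T_{\rm trunc}=\Theta\big(\sqrt\kappa\log(R/\epsilon)\big),
$$

*with absolute constants.*

The proof is in Appendix E. A method must query near $w^*$, and by Lemma 2 its first such query can have a very large derivative. The difficulty is that the method may ignore this query or cancel its effect. We therefore select a nearby query by maximizing a discounted measure of its influence on the output. Maximality shows that this query would remain close to $w^*$ without the help of earlier nearby queries, so Lemma 2 still applies. A small off-diagonal change in one Hessian then carries its large derivative to the output.

The hard instances have Hessians that vary rapidly away from $w^*$. Some such variation is needed for the exponent $3/4$, because otherwise Proposition 1 also applies around the solutions of proximal subproblems.

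**Theorem 3.** *In the setting of Theorem 1, suppose $H$ and $b$ are $R$-Lipschitz everywhere. For every integer $d\ge1$, some fully unrolled method attains error $\epsilon$ with*

$$
T\le\kappa^{\frac12+\frac1{2d}}\big(Cd\ln(\kappa R/\epsilon)\big)^{d+1},
$$

*where $C$ is absolute. If $R$ and $1/\epsilon$ are polynomial in $\kappa$, a suitable $d$ gives $T=\kappa^{1/2+o(1)}$.*

The construction in Appendix F nests accelerated proximal point methods [11, 12] and erases the derivative error at each level. Quadratics already rule out an exponent below $1/2$.

### 3.3 Relationship with implicit differentiation

Implicit differentiation first approximates $w^*$ and then solves a linear system for $J^*$. Both stages can be accelerated [13], so the rate in Theorem 1(a) is to be expected. Like truncation, this procedure discards the derivative of the path to $w^*$. Theorem 2 shows that on $\mathcal G(\kappa,R)$ no solver of the form (2) can reproduce that effect at the same cost, even with finite differences.

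## 4 QUADRATIC PROBLEMS

We now return to the setting of [4], without commutativity. Let $g$ be quadratic in $w$, with

$$
I\preceq H\preceq\kappa I,\qquad\|J^*\|\le1,\qquad\|\dot H\|\,\|w_0-w^*\|\le B.
$$

Fixed-coefficient methods correspond to polynomials $p$ of degree at most $T$ with $p(0)=1$, through $w_T-w^*=p(H)(w_0-w^*)$. In this normalization, the commuting bound for Chebyshev's method has order $\xi^T(1+BT^2/\kappa)$.

**Theorem 4.** *For $\kappa\ge100$, $B\ge0$ and $T\ge1$, the smallest worst-case value of $\|\dot w_T-J^*\|$ over fixed-coefficient methods is*

$$
\Theta\Big(\min\big\{1,\ \xi^T(1+BT/\sqrt\kappa)\big\}\Big).
$$

The correct polynomial factor is therefore linear in $T$, and noncommutativity costs only a constant. The method in Appendix G extrapolates two Chebyshev iterates that are $2\lceil\sqrt\kappa\rceil$ steps apart.

## 5 CONCLUSION

We determined the optimal rate of unrolled differentiation for quadratics and for $\mathcal G(\kappa,R)$ with $R\ge\kappa^4$. On quadratics, the curse costs a factor linear in $T$ in the error. On $\mathcal G(\kappa,R)$, it raises the exponent of $\kappa$ in the iteration count from $1/2$ to $3/4$, and truncation removes this loss. We have not determined the rate for small $R$, or whether the $\kappa^{o(1)}$ factor in Theorem 3 can be made logarithmic.

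# Appendix

We use Chebyshev's growth inequality. If $\deg p\le d$ and $|p|\le1$ on $[a,c]$, then for $z<a$,

$$
|p(z)|\le\exp\Big(d\operatorname{arccosh}\big(1+2\tfrac{a-z}{c-a}\big)\Big)\le\exp\Big(2d\sqrt{\tfrac{a-z}{c-a}}\Big).\tag{5}
$$

Write $\|p\|_{\mathcal I}=\max_{\mathcal I}|p|$ and $\omega=e^{4/\sqrt\kappa}$. For $\kappa\ge100$, (5) gives

$$
|p(0)|\le\omega^{d}\|p\|_{\mathcal I}.\tag{6}
$$

## A Proof of Lemma 1

Translate so that $w^*=0$ and $g(w^*)=0$, and take $u=(1-\alpha)y_k$. Strong convexity gives

$$
g(u)\le(1-\alpha)g(y_k)-\tfrac12\alpha(1-\alpha)\|y_k\|^2.
$$

By (3), $y_{k+1}-u=\alpha v_{k+1}$ and $x_k-u=\alpha(v_k+\alpha y_k)/(1+\alpha)$. Convexity of the squared norm yields

$$
(\beta-1)\|x_k-u\|^2\le(1-\alpha)\big(\|v_k\|^2+\alpha\|y_k\|^2\big).
$$

Substituting into (4) proves $E_{k+1}\le(1-\alpha)E_k$.

For the second claim, put $q=1-1/\kappa$. By smoothness and strong convexity, a gradient step from $z_i$ satisfies

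$$
g(z_{i+1})-g(u)\le\tfrac\kappa2\big(q\|z_i-u\|^2-\|z_{i+1}-u\|^2\big).
$$

Multiply by $q^{m-1-i}$, sum over $0\le i<m$, and use $g(z_m)\le g(z_{i+1})$. The weights sum to $\kappa(1-q^m)$, which gives (4). The bound on $\beta$ follows from $q^m\le(1+m/\kappa)^{-1}$. ∎

Since $E_0\le\kappa\|y_0-w^*\|^2$ and $x_k$ lies between $y_k$ and $v_k$, we also obtain

$$
\max\{\|x_k-w^*\|,\|y_k-w^*\|\}\le\sqrt{2E_k}\le\sqrt{2\kappa}\,e^{-\alpha k/2}\|y_0-w^*\|.\tag{7}
$$

## B Proof of Proposition 1

Here $\alpha=\kappa^{-1/2}$. Differentiating the gradient step gives

$$
\dot y_{i+1}-J^*=\big(I-H(w^*)/\kappa\big)(\dot x_i-J^*)+e_i,
$$

where

$$
\kappa e_i=\big(H(w^*)-H(x_i)\big)\dot x_i+b(x_i)-b(w^*).
$$

Since $\|\dot x_i\|\le N_i+1$, we have $\|e_i\|\le\delta(N_i+2)/\kappa$.

Without $e_i$, the derivative errors follow Nesterov's method on the quadratic with Hessian $H(w^*)$. By Lemma 1, this multiplies $N_i$ by at most $1-\alpha/2$. The perturbation adds $(e_i,e_i/\alpha)$ to the state, which has norm at most $\sqrt{2\kappa}\|e_i\|$ in the norm defining $N$. Hence

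$$
N_{i+1}\le(1-\alpha/2)N_i+\sqrt2\,\alpha\delta(N_i+2)\le(1-\alpha/4)N_i+3\alpha\delta.
$$

Iterating proves the claim. ∎

## C Proof of Lemma 2

Let $F(\zeta)$ be the value of $Q$ with all variables equal to $3+(\kappa-5)\zeta$. Then $F(-\tau)=1$ for $\tau=3/(\kappa-5)\le3.2/\kappa$. Interpolating each variable between the endpoints of $\mathcal I$ gives, for complex $\zeta$,

$$
|F(\zeta)|\le M(|\zeta|+|1-\zeta|)^T\le Me^{2T|\zeta|}.
$$

By Cauchy's estimate on $|\zeta|=d/T$, the $n$th Taylor coefficient of $F$ has modulus at most $Me^{2d}(T/d)^n$.

Put $r=d/(e^3T)$. The assumptions on $d$ give $\tau\le r\le1$. On $|\zeta|\le r$, the degree-$d$ Taylor polynomial $F_d$ satisfies

$$
|F-F_d|\le Me^{2d}\sum_{n>d}e^{-3n}\le Me^{-d}\le e^{-\Lambda}.
$$

Thus $|F_d|\le2e^{-\Lambda}$ on $[0,r]$, while $|F_d(-\tau)|\ge1/2$. By (5),

$$
\Lambda/2\le\Lambda-\ln4\le2d\sqrt{\tau/r}=2\sqrt{e^3\tau Td}.
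$$

Squaring proves the lemma. ∎

## D Proof of Theorem 1

**(a)** By (7), all queries after the first $\lceil2\sqrt\kappa\ln(24R\sqrt{2\kappa}/\epsilon)\rceil$ steps satisfy the hypothesis of Proposition 1 with $\delta=\epsilon/24$. Truncating there sets both derivatives to zero, so $N\le\sqrt{2\kappa}$. A further $K=\lceil4\sqrt\kappa\ln(2\sqrt{2\kappa}/\epsilon)\rceil$ steps give error at most $\epsilon$.

**(b)** Put $r_*=1/(6R\sqrt{2\kappa})$. We first analyze the final phase.

*Final phase.* Start Nesterov's method within $r_*$ of $w^*$, with a derivative of norm at most $A$, where $A\ge1$. Then $N_0\le2A\sqrt{2\kappa}$, and (7) gives $R\|x_k-w^*\|\le e^{-k/(2\sqrt\kappa)}/6$.

Apply Proposition 1 with $\delta=1/6$ for the first $\lceil2\sqrt\kappa\ln(4/\epsilon)\rceil$ steps, after which $N\le N_0+2$. From then on it applies with $\delta=\epsilon/24$. Both the iterate and its derivative therefore have error at most $\epsilon$ after

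$$
O\big(\sqrt\kappa\log(\kappa A/\epsilon)\big)\tag{8}
$$

steps.

*First phase.* Run (3) with $m=\lceil\sqrt\kappa\rceil$, so that $\beta\le2\sqrt\kappa$. By (7), it reaches distance $r_*$ in $s=O(\kappa^{1/4}\log(\kappa R))$ outer steps. A gradient step maps a derivative $\dot z$ to one of norm at most

$$
(1-1/\kappa)\|\dot z\|+1/\kappa\le\max\{1,\|\dot z\|\}.
$$

Also $\|\dot x_k\|\le2\|\dot y_k\|+\|\dot y_{k-1}\|$. Hence $\|\dot y_s\|\le3^s$. Adding the cost $sm$ to (8) with $A=3^s$ proves (b). ∎

The proof of (b) also works when $w_0$ depends on $\lambda$ with $\|\dot w_0\|\le1$.

## E Proof of Theorem 2

Theorem 1 gives the upper bounds. For the lower bounds, fix a method with $T\ge1$ queries and error at most $\epsilon$ on $\mathcal G(\kappa,R)$. Steps 1–3 allow truncation. Steps 4–6 concern full unrolling.

### Step 1: Fixing a trajectory

Let $\phi_0(u)=\frac12u^\top Du$ on $\mathbb R^{T+1}$, where the diagonal matrix $D$ lists the $T+1$ Chebyshev nodes of $\mathcal I$. Start at $u_0=(1,\dots,1)/\sqrt{T+1}$. The coefficients of any run define polynomials

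$$
p_i(z)=1-z\sum_{j<i}a_{ij}p_j(z),\qquad p_i(0)=1,\qquad\deg p_i\le i.
$$

On $\phi_0$, the iterates are $u_i=p_i(D)u_0$. If $c_l$ are the Chebyshev coefficients of $p_i$ on $\mathcal I$, discrete orthogonality gives $\|u_i\|^2=c_0^2+\frac12\sum_{l\ge1}c_l^2$. By Cauchy–Schwarz, $\|p_i\|_{\mathcal I}\le\sqrt{2T+1}\,\|u_i\|$. In particular,

$$
0<\|p_i\|_{\mathcal I}<2T\|u_i\|.\tag{9}
$$

By continuity, (9) persists for the run and its polynomials under every sufficiently small $C^2$ perturbation of $\phi_0$.

Process the queries in order. At each new point, add a small smooth bump that makes the gradient there linearly independent of the earlier gradients. Support it away from earlier queries and from a fixed neighborhood of $0$. Earlier steps are unaffected.

This gives a function $\phi$, arbitrarily close to $\phi_0$ in $C^2$ and equal to it on that neighborhood. It satisfies (9), and its gradients at distinct queries are linearly independent. From now on, $u_i,a_{ij},p_i$ refer to the run on $\phi$. Define

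$$
\delta_i=\frac{R\|p_i\|_{\mathcal I}}{4T}\le\frac{R\|u_i\|}{2}.
$$

### Step 2: Prescribing second derivatives

A *system* consists of symmetric matrices $H_*,H_0,\dots,H_{T-1}$ and vectors $b_*,b_0,\dots,b_{T-1}$ of any common dimension. Call it *admissible* if:

- $H_*$ has spectrum in $\mathcal I$, and each $H_i$ has spectrum in $[2,\kappa-1]$;
- all the vectors have norm at most $1/2$;
- $\|H_i-H_*\|\le\delta_i$ and $\|b_i-b_*\|\le\delta_i$;
- queries at the same point have the same data.

We claim that every admissible system satisfies

$$
\|J_T-H_*^{-1}b_*\|\le\epsilon,\qquad\text{where } J_i=-\sum_{j<i}a_{ij}(H_jJ_j-b_j).\tag{10}
$$

Under truncation, the terms with $j<T-K$ are omitted.

To prove this, write $w=(u,y)$ and $\bar w_i=(u_i,0)$. For any $r,\iota>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near $0$, vanishes on $[r,\infty)$, and satisfies $|s\chi'(s)|+|s^2\chi''(s)|\le\iota$. A slowly varying cutoff in $\ln s$ has these properties. Summing over distinct queries, define

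$$
\begin{aligned}
g(w,\lambda)={}&\phi(u)+\tfrac12y^\top H_*y-\lambda b_*^\top y\\
&+\sum_i\chi(\|w-\bar w_i\|)\Big[\tfrac12y^\top(H_i-H_*)y-\lambda(b_i-b_*)^\top y\Big].
\end{aligned}
$$

Choose $r\le\min_i\|u_i\|/4$ so that the balls of radius $r$ around the distinct $\bar w_i$ are disjoint. In the $i$th ball, $\|y\|\le\|w-\bar w_i\|$, so the product rule gives

$$
\begin{aligned}
H(w)&=\operatorname{diag}\big(\nabla^2\phi(u),\,(1-\chi)H_*+\chi H_i\big)+O(\iota\kappa),\\
b(w)&=\big(0,\,(1-\chi)b_*+\chi b_i\big)+O(\iota).
\end{aligned}
$$

In that ball, $R\|w\|\ge\frac32\delta_i>0$. Outside the balls, only the small perturbation $\phi-\phi_0$ changes $H$, and it vanishes near $u=0$. Thus $g\in\mathcal G(\kappa,R)$ for small enough $\iota$, with starting point $\bar w_0$, minimizer $w^*=0$, and $J^*=(0,H_*^{-1}b_*)$.

At $\lambda=0$, the method visits the points $\bar w_i$ and uses the coefficients $a_{ij}$. Suppose the earlier derivatives are $\dot w_j=(0,J_j)$. The derivatives of the earlier gradients then lie in the $y$ block, while the gradients themselves lie in the $u$ block. Also $\partial_\lambda g(\bar w_j)=0$. The gradient inner products and function values therefore have derivative zero, and so do the coefficients. Differentiating (2) gives $\dot w_i=(0,J_i)$. Induction proves (10).

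### Step 3: Bounds that also hold under truncation

Take the scalar system with all matrices equal to $z\in\mathcal I$ and all vectors equal to $1/2$. The polynomial $1-2zJ_T(z)$ has degree at most $T$, equals one at zero, and is bounded by $2\kappa\epsilon$ on $\mathcal I$. By (6),

$$
T\ge\tfrac14\sqrt\kappa\,\ln\frac1{2\kappa\epsilon}.\tag{11}
$$

If $200T^2\kappa^2>R^{15/16}$, then $R\ge\kappa^4$ gives

$$
T\ge\frac{R^{15/32}}{15\kappa}\ge\frac{\kappa^{3/4}\ln R}{480}.
$$

Together with (11), this proves both lower bounds. We may therefore assume the opposite inequality, which implies

$$
\Lambda:=\ln\frac{R}{8T^2\kappa^2}\ge3+\frac{\ln R}{16}.\tag{12}
$$

Call query $i$ *near* if $\delta_i<\kappa$, and *far* otherwise. If all queries were far, the scalar system with all matrices equal to $3$, all $b_i=0$, and $b_*=1/2$ would be admissible. Its error is $1/6>\epsilon$. Hence some query $i$ is near, and

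$$
\omega^{-T}\le\|p_i\|_{\mathcal I}<4T\kappa/R\le e^{-\Lambda}.
$$

It follows that

$$
\Lambda\le4T/\sqrt\kappa.\tag{13}
$$

Equations (11)–(13) and $R\ge\kappa^4$ prove the lower bound on $T_{\rm trunc}$.

### Step 4: Measuring influence

First we remove repeated queries. If $u_i=u_{i'}$, linear independence shows that rows $i$ and $i'$ put the same total coefficient on each distinct point. By induction, $p_i=p_{i'}$, and $J_i=J_{i'}$ in every admissible system. Delete the later query and add its column of coefficients to that of the earlier one. We keep the remaining indices and the value of $T$. The last admissibility condition is now vacuous.

Solving the recursion in (10) gives $J_i=\sum_{k<i}G_{ik}b_k$, where

$$
G_{ik}=\sum_{l\ge0}\ \sum_{i>j_1>\dots>j_l>k}(-1)^l\,a_{ij_1}a_{j_1j_2}\cdots a_{j_lk}\,H_{j_1}\cdots H_{j_l}.\tag{14}
$$

The term $l=0$ is $a_{ik}$. Let $W_k$ be the supremum of $\|G_{Tk}\|$ over admissible systems of all dimensions. It is finite by (14).

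For scalar curvatures $h=(h_k)$, define

$$
P_i(h)=1-\sum_{k<i}G_{ik}(h)h_k.
$$

This polynomial is multi-affine and satisfies $P_i=1-\sum_{j<i}a_{ij}h_jP_j$. In particular, $P_i(z,\dots,z)=p_i(z)$. Subtracting the recursions for $h$ and $h'$ gives

$$
P_i(h')-P_i(h)=\sum_{k<i}G_{ik}(h')\,(h_k-h_k')\,P_k(h).\tag{15}
$$

Call $h$ *simple* if its entries lie in $\mathcal I$ and its near entries share one value $h_*$. For near $j$, put $\eta_j=\delta_j/\kappa<1$. We claim that, for simple $h$, near $j$, and $k<j$,

$$
\eta_jW_j\,|G_{jk}(h)|\le W_k,\qquad\quad\eta_jW_j\,|1-P_j(h)|\le\kappa.\tag{16}
$$

Take any admissible system and a unit vector $e$. Add one dimension by setting

$$
\widetilde H_*=\begin{pmatrix}H_*&0\\0&h_*\end{pmatrix},\qquad
\widetilde H_j=\begin{pmatrix}H_*&\eta_je\\\eta_je^\top&h_*\end{pmatrix},\qquad
\widetilde H_i=\begin{pmatrix}H_i&0\\0&h_i\end{pmatrix}\quad(i\ne j).
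$$

With $\widetilde b_i=(0,h_i/(2\kappa))$ and $\widetilde b_*=(0,h_*/(2\kappa))$, this system is admissible.

A path in (14) can change blocks only at $j$. The upper-right block of $\widetilde G_{Tk}$ is therefore $-\eta_jG_{Tj}e\,G_{jk}(h)$ for $k<j$, and zero otherwise. Its norm is at most $W_k$.

Summing over $k$, the first block of $\widetilde J_T$ is $-\eta_jG_{Tj}e\,(1-P_j(h))/(2\kappa)$. The first block of $\widetilde H_*^{-1}\widetilde b_*$ is zero, so (10) bounds the norm of this vector by $\epsilon$. Taking suprema over $e$ and the original system proves (16).

### Step 5: Selecting a query

Take all matrices equal to $3$. Let $b_*=1/2$, with $b_k=1/2$ at near queries and $b_k=0$ at far queries. By (10), $\sum_{k\text{ near}}G_{Tk}\ge1/6$. Thus some near $k$ has $W_k\ge1/(6T)$. By (6), every near $k$ has $\eta_k\ge R\omega^{-T}/(4T\kappa)$.

Choose a near index $j$ maximizing

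$$
S_j=\eta_jW_j\,\omega^{-j}.
$$

Using (12),

$$
\eta_jW_j\ge S_j\ge\frac{R\,\omega^{-2T}}{24T^2\kappa}\ge\kappa\,\omega^{-2T}.
$$

The second inequality in (16) now gives $|P_j(h)|\le2\omega^{2T}$ for every simple $h$.

### Step 6: Applying Lemma 2

Let $Q$ be $P_j$ with all near variables set to zero. It is multi-affine in the far variables, and $Q(0)=1$. Fix far values in $\mathcal I$ and apply (6) in the common near value $h_*$. This gives

$$
|Q|\le M:=2\omega^{3T}.
$$

Next fix $z\in\mathcal I$. Let $h'$ equal $z$ at far queries and $0$ at near queries. As a polynomial in $h_*$, $G_{jk}$ has degree at most $j-k$. By (6) and (16),

$$
|G_{jk}(h')|\le\omega^{j-k}\frac{W_k}{\eta_jW_j}.
$$

For near $k$, we have $\|p_k\|_{\mathcal I}=4T\kappa\eta_k/R$. Applying (15) with $h=(z,\dots,z)$ and using the maximality of $S_j$,

$$
|Q(z,\dots,z)|\le\frac{4T\kappa}{R}+\frac{4T\kappa^2}{R}\sum_{k<j,\ k\text{ near}}\frac{S_k}{S_j}\le\frac{8T^2\kappa^2}{R}=e^{-\Lambda}.
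$$

By (12) and (13), $T/\sqrt\kappa\ge3/4$ and $\Lambda+\ln M\le17T/\sqrt\kappa$. Hence $d=\lceil17T/\sqrt\kappa\rceil\le19T/\sqrt\kappa$ meets the hypotheses of Lemma 2. We conclude that $\Lambda^2\le20900\,T^2/\kappa^{3/2}$, so

$$
T\ge\frac{\kappa^{3/4}\Lambda}{145}=\Omega(\kappa^{3/4}\log R).
$$

Combining this with (11) proves the theorem. ∎

## F Proof of Theorem 3

Put $\beta=\kappa^{1/d}$ and $\kappa_i=1+\beta^i$. We construct a level-$i$ method for condition number $\kappa_i$. It accepts a starting derivative of norm at most one and returns both $w^*$ and $J^*$ to the requested accuracy. Level $0$ is the method of Theorem 1(b), with $\kappa_0=2$. Level $d$ solves the original problem, since $\kappa\le\kappa_d$.

At level $i\ge1$, let $R_i$ be the Lipschitz constant. Use (3), with $\Pi(x)$ approximating the minimizer of

$$
g_x(w,\lambda)=\beta^{-1}\Big(g(w,\lambda)+\tfrac{\beta-1}{2}\|w-x(\lambda)\|^2\Big).
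$$

The exact minimizer satisfies (4) by strong convexity. The Hessian of $g_x$ has spectrum in $[1,\kappa_{i-1}]$. We therefore run level $i-1$ on $g_x$, starting at $x$, to iterate accuracy $\epsilon'=1/(40\kappa_i^2R_i)$. The composite method has the form (2).

**Iterates.** The function $\sqrt{2(g-g(w^*))}$ is $\sqrt{\kappa_i}$-Lipschitz, and $\beta\le\kappa_i$. An error $\epsilon'$ in $\Pi$ thus changes $\sqrt{2E_{k+1}}$ by at most $\sqrt{2\kappa_i}\,\epsilon'$. Lemma 1 gives, inductively,

$$
\sqrt{2E_k}\le\sqrt{2\kappa_i}\,e^{-k/(2\sqrt\beta)}+3\kappa_i\epsilon'.
$$

Every $x_k$ is within $2\sqrt{\kappa_i}$ of $w^*$. The exact proximal map is nonexpansive and fixes $w^*$, so each subproblem starts within $4\sqrt{\kappa_i}$ of its minimizer. Rescaling this distance to one gives $R_{i-1}=4\sqrt{\kappa_i}R_i$ and target accuracy $\epsilon'/(4\sqrt{\kappa_i})$.

After $s=O(\sqrt\beta\log(\kappa_iR_i))$ outer steps, the iterate is within $1/(6R_i\sqrt{2\kappa_i})$ of $w^*$.

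**Derivatives.** The vector $b$ of the subproblem is $(b+(\beta-1)\dot x)/\beta$. It is $R_i$-Lipschitz in $w$ and has norm at most $A=\max\{1,\|\dot x\|\}$. The derivative recursion of a fixed-coefficient method is linear in $b$ and the starting derivative. After dividing both by $A$, the induction hypothesis bounds the output derivative by $2A$. Including momentum gives $\|\dot y_s\|\le6^s$. We finish with the final phase of Appendix D, whose cost is (8).

**Cost.** All logarithms of condition numbers, Lipschitz constants and inverse accuracies in the recursion are $O(L)$, where $L=d\ln(\kappa R/\epsilon)$. The cost $T_i$ of level $i$ therefore satisfies

$$
T_0\le C_1L,\qquad T_i\le C_1L\sqrt\beta\;T_{i-1}+C_1L\,\beta^{(i+1)/2}.
$$

Hence $T_d\le\beta^{(d+1)/2}(CL)^{d+1}$. For the last assertion, take $d=\lceil\sqrt{\ln\kappa}\rceil$. ∎

## G Proof of Theorem 4

Differentiating $w_T-w^*=p(H)(w_0-w^*)$ gives

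$$
\dot w_T-J^*=-p(H)J^*+Dp(H)[\dot H]\,(w_0-w^*).\tag{17}
$$

In an eigenbasis of $H$, with eigenvalues $z_k$, the map $Dp(H)$ multiplies entry $(k,l)$ by the divided difference $(p(z_k)-p(z_l))/(z_k-z_l)$. This is read as $p'(z_k)$ when the eigenvalues coincide. The formula can be checked on monomials. Below, $\|\cdot\|_\infty$ is the maximum on $[1,\kappa]$.

**Lower bound.** Scalar problems show that the worst-case error is at least $\max\{\|p\|_\infty,B\|p'\|_\infty\}$. By (5), $\|p\|_\infty\ge\xi^T$. If $\|p\|_\infty\ge1/2$, we are done.

Otherwise, let $\theta(z)=\operatorname{arccosh}\frac{\kappa+1-2z}{\kappa-1}$. This function is concave on $[0,1]$, with $\theta(0)=\ln(1/\xi)$ and $\theta'(0)=-1/\sqrt\kappa$. Applying (5) to $p'$,

$$
\tfrac12\le\int_0^1|p'(z)|\,\mathrm dz\le\|p'\|_\infty\int_0^1e^{T\theta(z)}\,\mathrm dz\le\|p'\|_\infty\,\xi^{-T}\frac{\sqrt\kappa}{T}.
$$

This proves the lower bound.

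**Upper bound.** Let $m=\lceil\sqrt\kappa\rceil$. The polynomial $p\equiv1$ has error at most one. This suffices for $T<2m$, where $\xi^T$ is bounded below by a constant.

For $T\ge2m$, let $C_n$ be the Chebyshev polynomials and take

$$
p(z)=Z^{-1}\,(C_T-C_{T-2m})\Big(\frac{\kappa+1-2z}{\kappa-1}\Big),
$$

with $Z$ chosen so that $p(0)=1$. Then $Z\ge\xi^{-T}(\frac12-\xi^{2m})\ge\xi^{-T}/4$, so $\|p\|_\infty\le8\xi^T$.

Given points $\cos\varphi$ and $\cos\psi$, put $s=(\varphi+\psi)/2$ and $t=(\varphi-\psi)/2$. The divided difference of $C_n$ at these points is $\frac{\sin ns\,\sin nt}{\sin s\,\sin t}$. That of $C_{n+1}-C_{n-1}$ is therefore

$$
2\,\frac{\sin ns}{\sin s}\cos s\cos nt+2\,\frac{\sin nt}{\sin t}\cos t\cos ns.
$$

This is a combination of exponentials $e^{\mathrm i(ks+lt)}$ whose coefficients have absolute values summing to at most $4n$. Each exponential is a unimodular function of $\varphi$ times a unimodular function of $\psi$. Entrywise multiplication by it thus preserves the operator norm.

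The polynomial $C_T-C_{T-2m}$ is a sum of $m$ such differences. Consequently,

$$
\|Dp(H)[\dot H]\|\le4\xi^T\cdot4Tm\cdot\frac{2}{\kappa-1}\,\|\dot H\|=O\big(T\xi^T/\sqrt\kappa\big)\,\|\dot H\|.
$$

Substituting into (17), and taking the better of this polynomial and $p\equiv1$, completes the proof. ∎
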